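\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}

\numberwithin{algorithm}{section}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}

\begin{document}

\title{A short proof of local quadratic convergence of a modified Newton iteration to nondegenerate positive $Z$-eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Lin and Liu showed that their modified Newton iteration converges locally and quadratically to a positive $Z$-eigenpair of a nonnegative tensor, provided that the Jacobian of the eigenvalue equations is nonsingular at that eigenpair. We give a short, self-contained proof of this theorem. We write down the vector that would make one step of the iteration exact, and check that it solves a bordered linear system up to a residual of second order. This one estimate shows both that the sign correction in the iteration is inactive and that the error is squared. The argument treats all orders $m\ge 2$ and all admissible shifts together, and it does not call on the convergence theorem for Newton's method.
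\end{abstract}

\section{Introduction}
\label{sec1}

Let $m\ge 2$, and let $\mathbb{R}^{[m,n]}$ be the space of real tensors $\mathcal{A}=(A_{i_1i_2\ldots i_m})$ whose $m$ indices each run from $1$ to $n$. Such a tensor is called nonnegative if all its entries are. It acts on a vector $\bx\in\mathbb{R}^n$ by
\begin{equation*}
(\mathcal{A}\bx^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^{n}A_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad 1\le i\le n.
\end{equation*}

\begin{definition}[\protect\cite{Q05,CZ13}]
A pair $(\bx,\lambda)\in\mathbb{R}^n\times\mathbb{R}$ is a $Z_1$-eigenpair of $\mathcal{A}\in\mathbb{R}^{[m,n]}$ if
\begin{equation*}
\mathcal{A}\bx^{m-1}=\lambda\bx,\qquad \|\bx\|_1=1.
\end{equation*}
\end{definition}

No other normalization occurs below, so we speak of $Z$-eigenpairs or just eigenpairs. Nonnegative eigenpairs arise for transition probability tensors \cite{CZ13} and in multilinear PageRank \cite{GLY15}. Even an irreducible nonnegative tensor can have several positive eigenpairs \cite{CPZ13}, which makes local convergence the natural question for an iterative method.

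For an irreducible nonnegative matrix, Noda \cite{N71} proposed inverse iteration with the shift $\max_i (A\bx)_i/x_i$, and Elsner \cite{E76} proved that it converges quadratically. Liu, Guo and Lin \cite{LGL17} combined this shift with Newton's method to compute the Perron pair of a weakly irreducible nonnegative tensor; see \cite{XBL25} for a recent extension. For $Z$-eigenpairs, Guo, Lin and Liu \cite{GLL19} introduced the modified Newton iteration (MNI), which also contains a sign correction that keeps the iterates nonnegative. Their main result \cite[Theorem 4.3]{GLL19} is that MNI converges locally and quadratically to any positive eigenpair of a nonnegative tensor at which the Jacobian is nonsingular. (Our numbering and our account of the proof follow the 2017 arXiv version.)

That proof compares MNI with Newton's method. A closed form of the Newton step is first derived by block elimination. An asymptotic formula for the solution of the shifted linear system, which needs $m\ge3$ and a nonzero eigenvalue, then shows that the sign correction is inactive. The convergence theorem for Newton's method is applied next, and the changes caused by normalizing the vector and by replacing the eigenvalue are estimated. The case $m=2$ is referred to \cite{LGL17}.

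Later work has changed the algorithm. Bi, Li, Liu and Xiao \cite{BLLX21} apply a projection at a later stage of the step. Guo, Lin and Liu \cite{GLL22} project the Newton iterate itself, and obtain a brief convergence proof from Newton's theorem and a lemma on the projection. Their result allows eigenvectors with zero entries, but it concerns a method with neither the shifts nor the sign correction of MNI. Nguyen \cite{N19} develops a general theory of Rayleigh quotient iterations, in which the eigenvalue is likewise recomputed from the current vector.

Here we prove the theorem for MNI itself, without forming the Newton step. MNI averages the current vector $\bx$ with a normalized solution $\bu$ of a linear system. The average would be exactly the eigenvector $\bx_*$ if $\bu$ were equal to
\begin{equation*}
\bz=\bx+(m-1)(\bx_*-\bx).
\end{equation*}
Substituting $\bz$ into the system gives $\bu-\bz=O(\|\bx_*-\bx\|_1^2)$, and this settles both the sign of $\bu$ and the size of the new error.

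The simplification lies in this comparison; the tools are familiar. Writing normalized inverse iteration as a bordered system is classical, see Peters and Wilkinson \cite{PW79}. A Taylor remainder multiplied by a bounded inverse is also the mechanism of the textbook analysis of Newton's method \cite{K95}. Euler's identity is used in \cite{GLL19}, and our first estimate \eqref{shift}, which we prove again in two sentences, is \cite[Lemma 4.2]{GLL19}. That the averaging preserves the sum of the entries is noted in \cite{GLL22}.

Section \ref{sec2} fixes the notation and Section \ref{sec3} recalls the algorithm. The theorem is proved in Section \ref{sec4}. In Section \ref{sec5} a small transition probability tensor shows that the rates have the right form, and Section \ref{sec7} concludes.

\section{Preliminaries}
\label{sec2}

From now on $\|\cdot\|$ is the $1$-norm and $\be=[1,\ldots,1]^T$. Inequalities between vectors are read entry by entry, so $\|\bx\|=\be^T\bx$ when $\bx\ge0$.

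Put $F(\bx)=\mathcal{A}\bx^{m-1}$ and let $F'(\bx)$ be its Jacobian matrix, which is written $(m-1)T(\bx)$ in \cite{GLL19}. Differentiating $F(t\bx)=t^{m-1}F(\bx)$ at $t=1$ gives Euler's identity
\begin{equation}\label{euler}
F'(\bx)\bx=(m-1)F(\bx).
\end{equation}
A pair with $\bx>0$ is an eigenpair exactly when it is a zero of the map $\mathbf f$ below, whose Jacobian we call $J$:
\begin{equation*}
\mathbf f(\bx,\lambda)=\begin{bmatrix}\lambda\bx-F(\bx)\\ \be^T\bx-1\end{bmatrix},
\qquad
J(\bx,\lambda)=\begin{bmatrix}\lambda I-F'(\bx)&\bx\\ \be^T&0\end{bmatrix}.
\end{equation*}
Such an eigenpair is \emph{nondegenerate} if $J$ is nonsingular there. It is then an isolated zero of $\mathbf f$. Finally, for $\bx>0$ we set
\begin{equation*}
\underline\lambda(\bx)=\min_i\frac{F(\bx)_i}{x_i},\qquad
\overline\lambda(\bx)=\max_i\frac{F(\bx)_i}{x_i}.
\end{equation*}

\section{The modified Newton iteration}
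\label{sec3}

Algorithm \ref{alg} is the method of \cite{GLL19} in the present notation. Its sign correction turns a vector $\widehat\bw$ into a vector $\bw$ as follows. If no two entries of $\widehat\bw$ have opposite signs, then $\bw=\widehat\bw$. Otherwise
\begin{equation*}
\bw=\begin{cases}
\max(\widehat\bw,\mathbf 0)&\text{if } |\max_i\widehat w_i|>|\min_i\widehat w_i|,\\
\min(\widehat\bw,\mathbf 0)&\text{if } |\max_i\widehat w_i|\le|\min_i\widehat w_i|.
\end{cases}
\end{equation*}

\begin{algorithm}
\begin{enumerate}
\item Take $\bx_0>0$ with $\|\bx_0\|=1$, and a tolerance ${\sf tol}>0$.
\item {\bf for} $k=0,1,2,\ldots$ {\bf until} $\|F(\bx_k)-\overline\lambda(\bx_k)\bx_k\|<{\sf tol}$:
\item \quad Pick a shift $\lambda_k\in[\underline\lambda(\bx_k),\overline\lambda(\bx_k)]$ that is not an eigenvalue of $F'(\bx_k)$.
\item \quad Set $\widehat\bw_k=(\lambda_kI-F'(\bx_k))^{-1}\bx_k$.
\item \quad Apply the sign correction to $\widehat\bw_k$ to get $\bw_k$.
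\item \quad Set $\widetilde\bx_{k+1}=(m-2)\bx_k+\bw_k/(\be^T\bw_k)$.
\item \quad Set $\bx_{k+1}=\widetilde\bx_{k+1}/\|\widetilde\bx_{k+1}\|$.
\end{enumerate}
\caption{The modified Newton iteration (MNI) of Guo, Lin and Liu}
\label{alg}
\end{algorithm}

A shift allowed by line 3 is called \emph{admissible}. One exists whenever $\bx_k$ is not an eigenvector of $\mathcal A$, since the interval then has positive length. To discuss convergence we drop the stopping test. If some $\bx_k$ is an exact eigenvector, we let $\lambda_k$ be its eigenvalue and keep the sequence constant from there on.

\section{Local quadratic convergence of MNI}
\label{sec4}

The following statement contains \cite[Theorem 4.3]{GLL19}. That theorem also assumes that $\mathcal A$ is nonnegative and $\lambda_*>0$, which we shall not need.

\begin{theorem}
\label{quadratic}
Let $m\ge2$, and let $(\bx_*,\lambda_*)$ be an eigenpair of $\mathcal A\in\mathbb R^{[m,n]}$ such that $\bx_*>0$ and $J(\bx_*,\lambda_*)$ is nonsingular. There are constants $C,\delta>0$ with the following property. If an iterate of Algorithm \ref{alg} satisfies $\|\bx_{k_0}-\bx_*\|\le\delta$, then, for any admissible shifts, all later iterates are well defined and positive, and for all $k\ge k_0$
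\begin{gather}
\|\bx_{k+1}-\bx_*\|\le C\|\bx_k-\bx_*\|^2,\label{rate1}\\
|\lambda_k-\lambda_*|\le C\|\bx_k-\bx_*\|\le 2^{-2^{k-k_0}}.\label{rate2}
\end{gather}
Thus $\bx_k\to\bx_*$ and $\lambda_k\to\lambda_*$ quadratically.
\end{theorem}

\begin{proof}
Consider one step. Write $\bx=\bx_k$, $\lambda=\lambda_k$ and $\bd=\bx_*-\bx$, and let $\|\bd\|$ be small. The required smallness and all implied constants depend only on $\mathcal A$ and $\bx_*$.

Each ratio $F(\bx)_i/x_i$ is smooth near $\bx_*>0$ and equals $\lambda_*$ at $\bx_*$. Since $\lambda$ lies between two of these ratios,
\begin{equation}\label{shift}
\lambda-\lambda_*=O(\|\bd\|).
\end{equation}
So $(\bx,\lambda)$ is near $(\bx_*,\lambda_*)$. If it is an eigenpair, it equals this isolated zero of $\mathbf f$ and the step has no error; assume it is not. By continuity $J(\bx,\lambda)$ has a uniformly bounded inverse, and we define $\bu$ and $\mu$ by
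\begin{equation}\label{border}
\begin{bmatrix}\lambda I-F'(\bx)&\bx\\ \be^T&0\end{bmatrix}
\begin{bmatrix}\bu\\ \mu\end{bmatrix}
=\begin{bmatrix}\mathbf 0\\ 1\end{bmatrix}.
\end{equation}

We test this system with $\bz=\bx+(m-1)\bd$ and $\nu=(m-1)\lambda_*-\lambda$. By \eqref{euler} and Taylor's formula for $F(\bx+\bd)=\lambda_*(\bx+\bd)$,
\begin{equation*}
F'(\bx)\bz=(m-1)\bigl(F(\bx)+F'(\bx)\bd\bigr)=(m-1)\lambda_*(\bx+\bd)+O(\|\bd\|^2).
\end{equation*}
Subtracting this from $\lambda\bz+\nu\bx=(m-1)(\lambda_*\bx+\lambda\bd)$ and using \eqref{shift}, we get
\begin{equation*}
(\lambda I-F'(\bx))\bz+\nu\bx=(m-1)(\lambda-\lambda_*)\bd+O(\|\bd\|^2)=O(\|\bd\|^2).
\end{equation*}
Also $\be^T\bz=1$, because $\be^T\bx=\be^T\bx_*=1$. Hence $(\bz,\nu)$ solves \eqref{border} with residual $O(\|\bd\|^2)$, and the bound on the inverse gives
\begin{equation}\label{key}
\bu-\bz=O(\|\bd\|^2).
\end{equation}

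In particular $\bu=\bx_*+O(\|\bd\|)$ is positive. The first block row of \eqref{border} says that $\bu=-\mu\widehat\bw_k$, so the entries of $\widehat\bw_k$ are nonzero and of one sign. Therefore $\bw_k=\widehat\bw_k$, and $\be^T\bu=1$ gives $\bw_k/(\be^T\bw_k)=\bu$. The vector $\widetilde\bx_{k+1}=(m-2)\bx+\bu$ is thus positive, with norm $m-1$. As $(m-2)\bx+\bz=(m-1)\bx_*$, we conclude that
\begin{equation}\label{step}
\bx_{k+1}-\bx_*=\frac{\bu-\bz}{m-1}=O(\|\bd\|^2).
\end{equation}

Let $C$ be a constant valid in both \eqref{shift} and \eqref{step}, and take $\delta\le 1/(2C)$ so small that the above applies whenever $\|\bd\|\le\delta$. A step that starts within $\delta$ of $\bx_*$ then ends within $\delta/2$ of it, so \eqref{shift} and \eqref{step} hold for every $k\ge k_0$. The numbers $\epsilon_k=C\|\bx_k-\bx_*\|$ satisfy $\epsilon_{k_0}\le1/2$ and $\epsilon_{k+1}\le\epsilon_k^2$, and \eqref{rate1} and \eqref{rate2} follow.
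\end{proof}

\begin{remark}
\label{rem}
{\rm The word ``quadratically'' has the meaning established in the proof in \cite{GLL19}: the vectors converge Q-quadratically by \eqref{rate1}, and the shifts converge R-quadratically by \eqref{rate2}. The pairs $(\bx_k,\lambda_k)$ also converge Q-quadratically, since
\begin{equation*}
\|\bx_{k+1}-\bx_*\|+|\lambda_{k+1}-\lambda_*|\le C(1+C)\|\bx_k-\bx_*\|^2 .
\end{equation*}
As in \cite{GLL19}, the matrix $\lambda_*I-F'(\bx_*)$ may be singular. The proof uses only the direction of $\widehat\bw_k$ and needs no bound on its length.}
\end{remark}

\section{Application to a transition probability tensor}
\label{sec5}

This section is not needed for the proof. It shows that, under the hypotheses of Theorem \ref{quadratic}, the exponent in \eqref{rate1} cannot be raised and the shifts alone need not converge Q-quadratically. We use a transition probability tensor, that is, a nonnegative tensor whose entries sum to $1$ over the first index.

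\begin{example}
{\rm Let $\mathcal A\in\mathbb R^{[3,2]}$ have $A_{111}=A_{122}=A_{212}=A_{221}=1$ and all other entries zero, so that $F(\bx)=[x_1^2+x_2^2,\ 2x_1x_2]^T$.}
\end{example}

Here $(\bx_*,\lambda_*)=(\be/2,1)$ is an eigenpair with $\det J(\bx_*,\lambda_*)=-1$, and the theorem applies. Let $\bv=[-1,1]^T$ and $\bx_k=(\be+t_k\bv)/2$ with $t_k>0$ small. Then $\|\bx_k-\bx_*\|=t_k$ and
\begin{equation*}
\underline\lambda(\bx_k)=1-t_k<1<\frac{1+t_k^2}{1-t_k}=\overline\lambda(\bx_k)<2 .
\end{equation*}
Since $F'(\bx_k)\be=2\be$ and $F'(\bx_k)\bv=-2t_k\bv$, every $\lambda_k\in[1,\overline\lambda(\bx_k)]$ is admissible. The sign correction is inactive, as shown in Section \ref{sec4}, and lines 4--7 give
\begin{equation*}
\widehat\bw_k=\frac12\left(\frac{\be}{\lambda_k-2}+\frac{t_k\bv}{\lambda_k+2t_k}\right),
\qquad
t_{k+1}=\frac{t_k(\lambda_k-1+t_k)}{\lambda_k+2t_k}\ge\frac{t_k^2}{3}.
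\end{equation*}
With such shifts and a small $t_0>0$, all $t_k$ are positive and the order of convergence of $\bx_k$ is exactly two.

Now take $\lambda_k=1$ for even $k$ and $\lambda_k=\overline\lambda(\bx_k)$ for odd $k$. The errors $\lambda_k-\lambda_*$ are alternately zero and positive. Hence no inequality $|\lambda_{k+1}-\lambda_*|\le C|\lambda_k-\lambda_*|^2$ holds for all large $k$. A theorem that covers all admissible shifts must therefore be read as in Remark \ref{rem}.

\section{Conclusion}
\label{sec7}

Near a nondegenerate eigenpair with a positive eigenvector, the quadratic convergence of MNI follows from the single comparison \eqref{key}. It replaces the block elimination, the asymptotic analysis of $\widehat\bw_k$, the appeal to Newton's theorem, the normalization estimate and the separate treatment of $m=2$. The argument is local, and it makes no claim about singular Jacobians or eigenvectors with zero entries, where the experiments in \cite{GLL19} show slower convergence.

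\begin{thebibliography}{99}

\bibitem{BLLX21}
{\sc P. Bi, W. Li, D. Liu, and M. Xiao}, {\em The projected Newton iteration approach for computing the nonnegative $Z$-eigenpairs of nonnegative tensors}, CSIAM Trans. Appl. Math., 2 (2021), pp.~376--394.

\bibitem{CPZ13}
{\sc K. C. Chang, K. J. Pearson, and T. Zhang}, {\em Some variational principles for $Z$-eigenvalues of nonnegative tensors}, Linear Algebra Appl., 438 (2013), pp.~4166--4182.

\bibitem{CZ13}
{\sc K. C. Chang and T. Zhang}, {\em On the uniqueness and non-uniqueness of the positive $Z$-eigenvector for transition probability tensors}, J. Math. Anal. Appl., 408 (2013), pp.~525--540.

\bibitem{E76}
{\sc L. Elsner}, {\em Inverse iteration for calculating the spectral radius of a non-negative irreducible matrix}, Linear Algebra Appl., 15 (1976), pp.~235--242.

\bibitem{GLY15}
{\sc D. F. Gleich, L.-H. Lim, and Y. Yu}, {\em Multilinear PageRank}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~1507--1541.

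\bibitem{GLL19}
{\sc C.-H. Guo, W.-W. Lin, and C.-S. Liu}, {\em A modified Newton iteration for finding nonnegative $Z$-eigenpairs of a nonnegative tensor}, Numer. Algorithms, 80 (2019), pp.~595--616; arXiv:1705.07487.

\bibitem{GLL22}
{\sc C.-H. Guo, W.-W. Lin, and C.-S. Liu}, {\em A new modified Newton iteration for computing nonnegative $Z$-eigenpairs of nonnegative tensors}, arXiv:2207.07772, 2022.

\bibitem{K95}
{\sc C. T. Kelley}, {\em Iterative Methods for Linear and Nonlinear Equations}, SIAM, Philadelphia, 1995.

\bibitem{LGL17}
{\sc C.-S. Liu, C.-H. Guo, and W.-W. Lin}, {\em Newton--Noda iteration for finding the Perron pair of a weakly irreducible nonnegative tensor}, Numer. Math., 137 (2017), pp.~63--90.

\bibitem{N19}
{\sc D. Nguyen}, {\em Lagrange multipliers and Rayleigh quotient iteration in constrained type equations}, arXiv:1908.00639, 2019; later titled {\em Rayleigh quotient iteration, cubic convergence, and second covariant derivative}.

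\bibitem{N71}
{\sc T. Noda}, {\em Note on the computation of the maximal eigenvalue of a non-negative irreducible matrix}, Numer. Math., 17 (1971), pp.~382--386.

\bibitem{PW79}
{\sc G. Peters and J. H. Wilkinson}, {\em Inverse iteration, ill-conditioned equations and Newton's method}, SIAM Rev., 21 (1979), pp.~339--360.

\bibitem{Q05}
{\sc L. Qi}, {\em Eigenvalues of a real supersymmetric tensor}, J. Symbolic Comput., 40 (2005), pp.~1302--1324.

\bibitem{XBL25}
{\sc J. Xu, X. Bai, and D.-H. Li}, {\em A variational characterization and a line search Newton--Noda method for the unifying spectral problem of nonnegative tensors}, arXiv:2512.20031, 2025.

\end{thebibliography}

\end{document}
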